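# Polynomial constraints that defeat the progressive barrier, and the poll size needed to overcome them

Claude

*Autonomous unpublished manuscript*

## Abstract

When the infeasible iterates of MADS with a progressive barrier converge to a feasible point, the theory of Audet and Dennis uses an external constraint qualification to conclude that a feasible point is ever evaluated. We study whether this assumption can be dropped for polynomial constraints.

With the usual poll size it cannot. We give a polynomial constraint in the plane whose feasible region is a half-plane and whose violation has no infeasible stationary point. From an open set of starting points, and with probability arbitrarily close to one, LTMADS with an empty SEARCH step never evaluates a feasible point and converges to a global maximizer of a linear objective.

We then let the poll size be the $\alpha$-th power of the mesh size. Consider constraints of degree at most $d\ge2$ in $n\ge2$ variables, with no closed constraints. We ask that a feasible point be generated, for every SEARCH step, whenever the iterates converge to a feasible point with a nonempty hypertangent cone. A poll with $2n+1$ directions achieves this if $\alpha\le3/(6d)^n$. No poll achieves it if $\alpha>4n/d^n$, even one that evaluates every mesh point of the frame.

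**Keywords:** Mesh adaptive direct search, progressive barrier, constraint qualification, counterexample, Łojasiewicz inequality.

## 1 Introduction

Audet and Dennis [6] added a progressive barrier to the mesh adaptive direct search (MADS) algorithm [5] so that it could be started from an infeasible point. Their method, MADS-PB, has since been adapted to trust-region methods [4], to noisy problems [11] and to mesh-free direct search [7]. We consider it on the problem

$$\min_{x\in\Omega}f(x),\qquad \Omega=\{x\in\mathbb R^n: c_j(x)\le0,\ j=1,\dots,m\},\tag{1}$$

where all functions are real valued and all constraints are open, meaning that trial points may violate them. The violation is measured by $h(x)=\sum_j\max(c_j(x),0)^2$.

The delicate case in [6] is that of infeasible iterates with a feasible limit $\hat x$. Recall that $v$ belongs to the hypertangent cone $T^H_\Omega(\hat x)$ if $y+tv'\in\Omega$ for all $y\in\Omega$ near $\hat x$, all $v'$ near $v$ and all small $t>0$. The analysis relies on an *external constraint qualification*:

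**A3:** The cone $T^H_\Omega(\hat x)$ is nonempty, and for each of its elements $v$, the Clarke derivative $h^\circ(x;v)$ is negative at all infeasible $x$ close enough to $\hat x$.

Suppose that the trial points are bounded, and that an infeasible refining subsequence converges to $\hat x$ and has a hypertangent refining direction. Theorem 3.12 of [6] shows that under A3 the algorithm generates feasible points. The stationarity results for $f$ then apply to the feasible iterates.

Example 3.7 of [6] shows that some assumption is needed. In that example $h$ has infinitely many isolated local minimizers accumulating at $\hat x$, and a purpose-built SEARCH step jumps from each one to the next. One might therefore hope that A3 is unnecessary for polynomial constraints, or for an algorithm that only polls. We prove the following.

- A3 cannot be dropped even when both restrictions are imposed. Theorem 3.1 gives a single constraint of degree nine in two variables on which LTMADS, the instance used in [6], fails with high probability when its SEARCH step is empty. The same holds for uniformly random orthogonal directions redrawn at each iteration.
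- For polynomial constraints and convergent iterates, a nonempty hypertangent cone is enough if one poll direction is made much longer than the others. For degree $d$ in $n$ variables, a poll size $\Delta^p=(\Delta^m)^\alpha$ with $\alpha\le3/(6d)^n$ suffices.
- If this guarantee is to cover every SEARCH step, as the results of [6] do, then no choice of poll directions allows $\alpha>4n/d^n$. For each $n\ge2$ the critical exponent thus has order exactly $d^{-n}$ (Theorem 4.2). The usual value $\alpha=1/2$ already fails on a convex region described by four quadratic constraints in $\mathbb R^4$.

The closest earlier result that we know is Example 3.7 of [6]. Other examples that delimit direct search theory are given by Audet [2] for pattern search and by Audet, Bouchet and Bourdin [3] for discontinuous functions. Huang and Zhang [12] prove non-convergence when too few random directions are polled. Our mechanism is different, since every poll set in Theorem 3.1 is a uniformly good positive spanning set. The example of Wächter and Biegler [16] plays a similar role for interior point methods. On the positive side, the covering step of [9] obtains local optimality by sampling a ball of fixed radius. Here the radius tends to zero, as MADS requires, and the question is how fast it may do so.

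Section 2 describes the algorithm up to its first feasible point. Section 3 treats the empty SEARCH step, and Section 4 treats arbitrary ones. Section 5 discusses the scope of the results.

## 2 The progressive barrier before a feasible point is found

### 2.1 Description of an iteration

The algorithm starts from one infeasible point $x_0$, with barrier $h_0^{\max}=\infty$. Let $V_k$ be the set of points evaluated before iteration $k$, and suppose that none is feasible. A point *dominates* another if it is no worse in both $h$ and $f$, and better in one of them.

The frame center $x_k$ minimizes $f$ over the undominated points of $V_k$ with $h\le h_k^{\max}$. In case of a tie, the previous center is kept if it is eligible. The mesh size is $\Delta^m_k=4^{-\ell}$, where $\ell\ge0$ is the *level* of the iteration.

The SEARCH step evaluates finitely many points of $V_k+\Delta_k^m\mathbb Z^n$. The POLL step evaluates the points $x_k+s$, for $s$ in a finite set $S_k\subset\Delta^m_k\mathbb Z^n\setminus\{0\}$ of *steps*. There are three outcomes.

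- The iteration is *dominating* if a new point dominates $x_k$. Then $h^{\max}_{k+1}=h(x_k)$, and the level is kept or lowered by one.
- Otherwise it is *improving* if some $y\in V_{k+1}$ has $h(y)<h(x_k)$. Then $h^{\max}_{k+1}$ is the largest such value $h(y)$, and the level is kept.
- Otherwise it is *unsuccessful*. Then $h^{\max}_{k+1}=h(x_k)$, and the level is raised by one.

Evaluations may stop once a dominating or improving point is found, but an unsuccessful iteration requires a complete poll. This is the algorithm of [6] with its typical mesh parameters.

A *refining subsequence* consists of centers of unsuccessful iterations whose mesh sizes tend to zero. Its *refining directions* are the limits of its normalized poll steps.

### 2.2 Ancestors of a frame center

When the SEARCH step is empty, we call the *parent* of a trial point other than $x_0$ the center of the iteration that first generated it. The parent of $x_{k+1}$ need not be $x_k$, since an improving iteration may select an old trial point.

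**Lemma 2.1** *As long as no feasible point has been generated, the following hold.*

*(a) The values $h(x_k)$ are nonincreasing.*

*(b) We have $x_{k+1}=x_k$ if and only if iteration $k$ is unsuccessful. A center that has been replaced never returns, and no point with the same values of $h$ and $f$ becomes a center later.*

*(c) If the SEARCH step is empty and iteration $j$ is unsuccessful, then every later center is $x_j$ or a descendant of $x_j$.*

*(d) If no feasible point is ever generated and the centers are bounded, then every level from the initial one upward has an unsuccessful iteration.*

*Proof.* Part (a) follows from $h^{\max}_{k+1}\le h(x_k)$. After an unsuccessful iteration, $x_k$ is still eligible. After any other iteration it is dominated or lies above the barrier, and both conditions are permanent. This gives (b).

For (c), note that $x_j$ minimizes $(h,f)$ lexicographically over $V_{j+1}$. A later center that belongs to $V_{j+1}$ therefore has the same values as $x_j$, and equals $x_j$ by (b). Any other later center was generated after iteration $j$, and induction applies to its parent.

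For (d), suppose that the levels are bounded. The centers then lie in a finite set, so by (b) all but finitely many iterations are unsuccessful. This is a contradiction. Finally, the level rises only at unsuccessful iterations, and only by one. ■

## 3 An empty SEARCH step: a counterexample in the plane

### 3.1 The problem and the poll rules

Write $x=(r,y)\in\mathbb R^2$, and call $r$ the *height* of $x$. Let $u(x)=y-\sqrt2\,r$. For $0<\varepsilon\le1$, consider the single constraint

$$c(x)=r\,\big(u^2+w(r)^2\big)\le0,\qquad w(r)=\varepsilon r^4.\tag{2}$$

The feasible region is the half-plane $r\le0$. In the coordinates $(r,u)$,

$$\partial_uc=2ru,\qquad \partial_rc=u^2+9w(r)^2,\tag{3}$$

so $h$ has no infeasible stationary point.

Throughout this section the SEARCH step is empty and $\Delta_k=\sqrt{\Delta^m_k}$. We assume that, for some constant $K\ge1$,

$$|S_k|\le K,\qquad \max_{s\in S_k}\|s\|\le K\Delta_k,\qquad \min_{s\in S_k}g^Ts\le-\frac{\Delta_k\|g\|}{K}\quad\text{for all }g\in\mathbb R^2.\tag{4}$$

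The steps are generated in one of two ways.

- **LTMADS** [5]. One vector $b(\ell)$ is drawn for each level, independently, and is reused whenever that level recurs. A randomly chosen entry equals $\pm2^\ell$. The other is uniform on the integers of $(-2^\ell,2^\ell)$. Let $e$ be $\pm2^\ell$ times the coordinate vector of this other entry. Then $S_k/\Delta^m_k$ is $\{\pm b(\ell),\pm e\}$ or $\{b(\ell),e,-b(\ell)-e\}$. By compactness, (4) holds with an absolute constant.
- **Redrawn directions.** Conditionally on the past, each step $s$ of iteration $k$ satisfies
$$\mathbb P\big(|u(s)-a|\le t\Delta_k\big)\le K\sqrt{t+\Delta_k}\qquad\text{for all }a\in\mathbb R,\ t>0.\tag{5}$$
This covers a uniformly random orthogonal basis and its negatives, scaled to length $\Delta_k$ in the Euclidean or maximum norm and rounded to the mesh. The Householder construction of [8] with a uniformly random vector is of this kind.

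**Theorem 3.1** *For each $K$ there is a constant $C$ with the following property. Apply MADS-PB with an empty SEARCH step and either poll rule above to constraint (2), with any objective $f$. Suppose that*

$$0<r_0\le4K,\qquad |u(x_0)|<\tfrac12w(r_0),\qquad w(r_0)\le\Delta_0\le\frac{r_0}{4K}.$$

*Then, with probability at least $1-C(\varepsilon r_0)^{1/20}$, the trial points are bounded, none of them is feasible, $\Delta_k\to0$ and $x_k\to0$.*

One may fix $\varepsilon=1$ and start near the origin. One may also take the default $\Delta_0=1$, start at height $4K$, and choose $\varepsilon$ small.

The proof shows that the centers stay in the valley

$$T=\{x:\ r>0,\ |u|\le w(r)\}.$$

Because $\sqrt2$ is badly approximable by rationals, a poll can make progress in $T$ only when its steps are far too short to reach $\Omega$. The centers could still escape by slowly climbing a side of the valley, since the sublevel sets of $c$ widen as $r$ decreases. Most of the work goes into excluding this.

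Put $\lambda(r)=(\varepsilon r)^{1/3}$, so that $w(r)=(\lambda(r)r)^3$. In this section $C$ denotes constants that depend only on $K$. We assume that $\lambda(r_0)$ is smaller than a constant depending on $K$, as the theorem is otherwise vacuous for large $C$.

On $T$ we have $c\le2\varepsilon^2r^9$, and at every infeasible point we have $c\ge\varepsilon^2r^9$. Therefore

$$x\in T\ \text{ and }\ 0<c(x')\le c(x)\quad\Longrightarrow\quad r'\le1.1\,r.\tag{6}$$

For integers $(a,b)\ne(0,0)$ we have $|b-\sqrt2a|\,|b+\sqrt2a|\ge1$. Therefore

$$|u(s)|\ge\frac{\delta^2}{2\|s\|}\qquad\text{for all }\delta>0\text{ and }s\in\delta\mathbb Z^2\setminus\{0\}.\tag{7}$$

### 3.2 Centers in the valley: bounds on the poll size

Call iteration $k$ *confined* if $x_0,\dots,x_k\in T$ and $V_k$ contains no feasible point. In that case (6) gives $r_k\le1.1r_j$ for all $j\le k$. In particular, $r_k\le5K$.

**Lemma 3.2** *Let iteration $k$ be confined.*

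*(a) We have $K\Delta_k\le r_k/4$. In particular, no poll point is feasible.*

*(b) If $s\in S_k$ and $c(x_k+s)\le c(x_k)$, then $|u(x_k+s)|\le2w(r_k)$ and $\Delta_k\le C\lambda(r_k)r_k$.*

*(c) If the iteration is unsuccessful, then $|u(x_k)|+w(r_k)^2\le C_1\Delta_k$, where $C_1\ge1$ depends only on $K$.*

*(d) We have $\Delta_k\ge w(r_k)^2/C$.*

*Proof.* We first show that (a) implies (b). The height of $x_k+s$ is at least $3r_k/4$, and $c(x_k)\le2r_kw(r_k)^2$. Hence $|u(x_k+s)|\le2w(r_k)$ and $|u(s)|\le3w(r_k)$. By (7), $\Delta_k^3\le6Kw(r_k)$, which gives (b).

We prove (a) by induction. If all earlier iterations were unsuccessful, it follows from the choice of $\Delta_0$. Otherwise $x_k$ was generated at some iteration $i<k$, and $c(x_k)\le c(x_i)$. Let $j\in[i,k)$ be the last iteration having a poll point with $c\le c(x_j)$. No iteration strictly between $j$ and $k$ is dominating, so

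$$\Delta_k\le2\Delta_j\le C\lambda(r_j)r_j.$$

Moreover $r_j\le1.1r_i\le1.5r_k$. Since $\lambda(r_0)$ is small, (a) follows.

For (c), the Hessian of $c$ has norm at most $Cr_k$ within distance $r_k/4$ of $x_k$. Choose $s$ by (4) with $g=\nabla c(x_k)$. Then

$$0\le c(x_k+s)-c(x_k)\le-\Delta_k\|\nabla c(x_k)\|/K+Cr_k\Delta_k^2.$$

Thus $\|\nabla c(x_k)\|\le Cr_k\Delta_k$, and (3) gives (c).

For (d), either $\Delta_k\ge\Delta_0\ge w(r_0)$, or $\Delta_k\ge\Delta_j/2$ for the last unsuccessful iteration $j<k$. In both cases the claim follows from (c) and (6). ■

### 3.3 Leaving the valley requires neutral steps

**Definition 3.3** *Suppose that a confined iteration $k$ generates a new point $x'=x_k+s$. The* size *of this step is $\Delta_k$. The step is* neutral *if $c(x')\le c(x_k)$ and*

$$\big|\,|u(x')|-|u(x_k)|\,\big|\le\sqrt{\lambda(r_k)}\;\Delta_k.$$

*A* neutral chain *is a sequence of neutral steps, each starting where the previous one ends.*

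We fix $J=400$.

**Lemma 3.4** *If a run contains no neutral chain of length $J$, then all its iterations are confined.*

*Proof.* Let $k$ be the first iteration that is not confined. By Lemma 3.2(a), $V_k$ contains no feasible point, so $x_k\notin T$. Put $R=r_k$, $W=w(R)$ and $\lambda=\lambda(R)$. Then $c(x_k)>2\varepsilon^2R^9$.

*The last ancestors lie on the sides of the valley.* Every ancestor of $x_k$ lies in $T$ and also has $c>2\varepsilon^2R^9$. Its height $r$ therefore exceeds $R$. If $r\le1.05R$, then

$$1+\frac{u^2}{w(r)^2}>\frac2{1.05^9}>\frac54,$$

so $|u|>w(r)/2$. This shows in particular that $r_0>1.05R$.

Let $q_0$ be the last ancestor of height above $1.05R$, and let $q_1,\dots,q_N=x_k$ be the rest of the line of descent. By Lemma 3.2(b), the height of $q_1$ is at least $1.04R$, and

$$W/2\le|u(q_i)|\le3W\qquad(1\le i\le N).\tag{8}$$

For $1\le i<N$, let $\sigma_i$ be the size of the step from $q_i$ to $q_{i+1}$. Then

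$$\sigma_i\le C\lambda R\qquad\text{and}\qquad K\sum_i\sigma_i\ge0.04R.\tag{9}$$

*The truncated sizes are monotone.* Let $k_1$ be the iteration that generated $q_2$. By Lemma 2.1(b) and (c), the center of any unsuccessful iteration $j\in[k_1,k)$ is one of $q_1,\dots,q_{N-1}$. Lemma 3.2(c) and (8) then give $\Delta_{j+1}\ge W/(4C_1)$. Other iterations do not reduce the mesh size. Hence

$$a_i=\min\{\sigma_i,\ W/(4C_1)\}$$

is nondecreasing in $i$. From (9) and $W=(\lambda R)^3\le C\lambda R$ we also obtain

$$\sigma_i\le C\,\frac{\lambda R}{W}\,a_i.\tag{10}$$

*No step increases $|u|$ by much.* The function $t\mapsto c(q_i)/t-w(t)^2$ has derivative bounded in absolute value by $CW^2/R$ on $[R,1.05R]$. At the height of $q_i$ it equals $u(q_i)^2$. At the height of $q_{i+1}$ it is at least $u(q_{i+1})^2$, because $c(q_{i+1})\le c(q_i)$. Thus

$$u(q_{i+1})^2-u(q_i)^2\le CW^2\sigma_i/R.$$

By (8) and (10), this gives

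$$|u(q_{i+1})|-|u(q_i)|\le C\lambda a_i.\tag{11}$$

Since $C\lambda<\sqrt\lambda$, a step that is not neutral decreases $|u|$ by at least $\sqrt\lambda\,a_i$.

*Summation.* Let $A=\sum_ia_i$, and let $A'$ be the same sum over the steps that are not neutral. Charge each neutral step to the next step that is not neutral. The $a_i$ are nondecreasing, and fewer than $J$ neutral steps occur in a row, so $A\le JA'+JW$. Summing the changes in $|u|$ gives

$$-3W\le C\lambda A-\sqrt\lambda\,A'\le C\lambda A-\sqrt\lambda\,(A/J-W).$$

For small $\lambda$ it follows that $A\le CW/\sqrt\lambda$. Then (10) yields $\sum_i\sigma_i\le C\sqrt\lambda\,R$, which contradicts (9). ■

### 3.4 Neutral chains are improbable

**Lemma 3.5** *For either poll rule, a neutral chain of length $J$ occurs with probability at most $C(\varepsilon r_0)^{1/20}$.*

*Proof.* Fix $R=1.1r_0/2^i$ with $i\ge0$, and put $\lambda=\lambda(R)$. Consider chains of length at most $J$ that start at a height in $(R/2,R]$. By (6) and Lemma 3.2(a), all their heights lie in $[R/C,1.1R]$. Since $w(R)\ge\lambda^{12}$, Lemma 3.2(b) and (d) show that their sizes lie in

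$$[\lambda^{24}/C,\ C\lambda].\tag{12}$$

This interval contains $M\le C\log(1/\lambda)$ possible sizes. Each step $s$ of such a chain, of size $\sigma$ and starting from $x$, satisfies

$$|u(s)|\le C\sqrt\lambda\,\sigma\qquad\text{or}\qquad|u(s)+2u(x)|\le C\sqrt\lambda\,\sigma.\tag{13}$$

*Redrawn directions.* Let $Z_0$ be the number of centers of confined iterations with height in $(R/2,R]$. Let $Z_j$ be the number of neutral chains of length $j$ that start from them.

By (6) and Lemma 3.2(d), every mesh size used before such a center is reached is at least $\lambda^{48}/C$. These centers therefore lie in a bounded part of one translated lattice of that spacing, and $Z_0\le C\lambda^{-96}$.

By Lemma 2.1(b), a point is polled at most once with each size. By (5) and (13), a poll around the end of a chain, with a size in (12), extends that chain in at most $C\lambda^{1/4}$ ways in conditional expectation. Whether an iteration is such a poll is known before its directions are drawn. Hence $\mathbb EZ_{j+1}\le CM\lambda^{1/4}\,\mathbb EZ_j$ for $j<J$, and

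$$\mathbb P(Z_J>0)\le CM^{400}\lambda^{100-96}\le C\lambda.$$

*LTMADS.* We bound the probability of a chain of length two. Condition on the position and sign of the large entry of every $b(\ell)$. Each step of size $\sigma=2^{-\ell}$ then has the form

$$\sigma(p+\gamma\beta_\ell e_\ell),\qquad p\in\{-1,0,1\}^2\setminus\{0\},\quad\gamma\in\{-1,0,1\}.$$

Here $e_\ell$ is a fixed coordinate vector, so $|u(e_\ell)|\ge1$. The $\beta_\ell$ are independent and uniform on the multiples of $2^{-\ell}$ in $(-1,1)$.

Put $\theta=\lambda^{1/6}$. Label the two steps $s,s'$ so that their sizes satisfy $\sigma\ge\sigma'$. We have $s+s'\ne0$, since each step generates a new point. If both satisfy the second alternative in (13), then $|u(s+s')|\le C\theta^3\sigma$. If in addition $\sigma'\le\theta\sigma$, then $|u(s)|\le C\theta\sigma$. So in all cases one of the following holds.

1. One of the two steps has $|u|$ at most $C\theta$ times its size.
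2. We have $\theta\sigma<\sigma'\le\sigma$, $s+s'\neq0$ and $|u(s+s')|\le C\theta^2\sigma'$.

Fix the two sizes and the values of $p$ and $\gamma$ for both steps. There are at most $CM^2$ such choices.

For a step with $\gamma=0$, case 1 is impossible when $\theta$ is small. For a step with $\gamma\ne0$, it confines $\beta_\ell$ to an interval of length $C\theta$. By (12), this has probability at most $C(\theta+\lambda)\le C\theta$.

In case 2, $u(s+s')$ is an affine function of the $\beta_\ell$. Any nonzero coefficient is at least $\sigma'$ in absolute value, and the probability is then again at most $C\theta$. If all coefficients vanish, then $s+s'\in\sigma'\mathbb Z^2\setminus\{0\}$, and (7) gives

$$|u(s+s')|\ge\frac{\sigma'^2}{C\sigma}\ge\frac{\theta\sigma'}C.$$

This excludes case 2 for small $\theta$.

For both rules, the probability associated with $R$ is thus at most $C\lambda^{1/6}\log^2(1/\lambda)\le C(\varepsilon R)^{1/20}$. Summing over $i$ proves the lemma. ■

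*Proof of Theorem 3.1.* By Lemmas 3.4 and 3.5, all iterations are confined with the stated probability. The trial points are then infeasible and bounded. Lemma 2.1(d) gives $\liminf\Delta_k=0$, so $\liminf r_k=0$ by Lemma 3.2(d). Then $r_k\to0$ by (6), and $x_k\to0$ because $x_k\in T$. Lemma 3.2(a) gives $\Delta_k\to0$. ■

**Corollary 3.6** *Theorem 3.12 of [6] fails for LTMADS with an empty SEARCH step, a linear objective and one polynomial constraint, if A3 is required for only one hypertangent direction. It fails even when the refining directions are dense in the unit circle.*

*Proof.* Take $f(x)=r$ in Theorem 3.1. The origin is a global maximizer of $f$ on $\Omega$ and is not Clarke stationary. The vector $v=-(1,\sqrt2)$ is hypertangent, and (3) shows that $h^\circ(x;v)<0$ at every infeasible point.

On the event of Theorem 3.1, the unsuccessful iterations form a refining subsequence. By Lemma 2.1(d), it polls along $b(\ell)$ for all large $\ell$. By the second Borel–Cantelli lemma, these directions almost surely enter every open arc infinitely often. Yet no feasible point is generated. ■

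## 4 An arbitrary SEARCH step: the critical poll size

The framework of [6] lets the poll size tend to zero arbitrarily slowly with the mesh size. We now ask how slowly it must do so to replace A3. In this section $n,d\ge2$, the initial level is $0$, and $\delta_\ell=4^{-\ell}$. Constants may depend on the problem.

A *poll rule* is any way, deterministic or random, of choosing the finite sets $S_k$. It has *exponent* $\alpha\in(0,1]$ if, for some constant $K$, all its steps satisfy $\|s\|\le K(\Delta^m_k)^\alpha$.

**Definition 4.1** *A poll rule is* reliable *for a class of constraints if the following holds, almost surely, for all constraints in the class and every objective, infeasible starting point and SEARCH step. If the infeasible frame centers converge to a point $\hat x\in\Omega$ with $T^H_\Omega(\hat x)\ne\emptyset$, then a feasible point is generated.*

Let $\alpha^*(n,d)$ be the supremum of the exponents of the rules that are reliable for polynomial constraints of degree at most $d$ in $n$ variables. Put

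$$Q=2d(6d-3)^{n-1},\qquad E=1+d+\dots+d^{n-2}+d^{n-2}(d-1)^2.$$

**Theorem 4.2** *For all $n,d\ge2$,*

$$\frac3{(6d)^n}<\frac1{Q-1}\le\alpha^*(n,d)\le\frac nE<\frac{4n}{d^n}.$$

The outer inequalities are elementary. The inner ones follow from Theorems 4.4 and 4.7.

### 4.1 A reliable rule with one long direction

We use the following theorem of D'Acunto and Kurdyka [10]. If a polynomial $g$ on $\mathbb R^n$ of degree $D\ge2$ satisfies $g(\hat x)=0$ and $\nabla g(\hat x)=0$, then near $\hat x$

$$|g|^{\,1-1/(D(3D-3)^{n-1})}\le C\|\nabla g\|.$$

The passage from this inequality to an error bound is standard; see Li, Mordukhovich and Pham [14]. We include the form that we need.

**Lemma 4.3** *If the $c_j$ are polynomials of degree at most $d$ and $\hat x\in\Omega$, then $\operatorname{dist}(x,\Omega)\le C\|\nabla h(x)\|^{1/(Q-1)}$ for all $x$ near $\hat x$.*

*Proof.* At an infeasible $x$ near $\hat x$, the value and gradient of $h$ agree with those of $\sum_{j\in I}c_j^2$, where $I$ is the set of constraints violated at $x$. All these constraints vanish at $\hat x$, and there are finitely many possible sets $I$. Hence $h^{1-1/Q}\le C\|\nabla h\|$ near $\hat x$. Equivalently, $\|\nabla(h^{1/Q})\|\ge2\gamma$ at the infeasible points near $\hat x$, for some $\gamma>0$.

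Let $\bar x$ minimize $y\mapsto h(y)^{1/Q}+\gamma\|y-x\|$. Then $\|\bar x-x\|\le h(x)^{1/Q}/\gamma$, so $\bar x$ is near $\hat x$. If $\bar x$ were infeasible, minimality would give $\|\nabla(h^{1/Q})(\bar x)\|\le\gamma$. Thus $\bar x\in\Omega$. The bound $h(x)^{1/Q}\le C\|\nabla h(x)\|^{1/(Q-1)}$ completes the proof. ■

Let $(v_\ell)$ be a dense sequence in the unit sphere, and let $\omega_\ell\ge\delta_\ell$ tend to zero. At level $\ell$, the *two-scale rule* polls the $2n$ coordinate steps of length $\delta_\ell$ and one long step $s_\ell$. The latter is $\omega_\ell v_\ell$ rounded to $\delta_\ell\mathbb Z^n$, and is omitted if it is zero.

**Theorem 4.4** *With $\omega_\ell=\delta_\ell^\alpha$ and $0<\alpha<1/(Q-1)$, the two-scale rule is reliable for polynomial constraints of degree at most $d$. With $\omega_\ell=1/(\ell+1)$, it is reliable for all real-analytic constraints.*

*Proof.* Suppose that the centers converge to $\hat x$ as in Definition 4.1, and that no feasible point is generated. By Lemma 2.1(d), each level $\ell$ has an unsuccessful iteration. Its center $y_\ell$ tends to $\hat x$.

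The gradient of $h$ is locally Lipschitz, and no coordinate step from $y_\ell$ decreases $h$. Hence $\|\nabla h(y_\ell)\|\le C\delta_\ell$. By Lemma 4.3 there are points $\bar y_\ell\in\Omega$ with

$$\|y_\ell-\bar y_\ell\|\le C\delta_\ell^{1/(Q-1)}=o(\omega_\ell).$$

The hypertangent cone is open and nonempty, so it contains a unit vector $v$. Along a subsequence with $v_\ell\to v$,

$$y_\ell+s_\ell=\bar y_\ell+\omega_\ell\,(v+o(1)).$$

These poll points are eventually feasible, which is a contradiction.

For analytic constraints, the gradient inequality of Łojasiewicz [15] gives Lemma 4.3 with some finite $Q>1$. The same proof applies, since every positive power of $\delta_\ell$ is $o(1/\ell)$. ■

### 4.2 A lower bound for every poll rule

For $z\in\mathbb R^n$ put $t=z_n-z_{n-1}^{d-1}$, and consider the $n$ constraints

$$c_1=z_1\,(t+z_n^{d-1}),\qquad c_i=z_{i-1}^d-z_i\quad(2\le i\le n-1),\qquad c_n=-t.\tag{14}$$

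They have degree at most $d$. Chains of powers are the classical source of large Łojasiewicz exponents; see Kollár [13]. The factor $z_1$ in $c_1$ places a feasible region with nonempty interior at the end of the chain.

Suppose that $c_2,\dots,c_n\le0$. If $z_1=0$, then $t+z_n^{d-1}\ge0$. If $z_1>0$, then $z_n>0$ and so $c_1>0$. Consequently

$$\Omega=\{z:\ z_1\le0,\ \ c_2,\dots,c_n\le0,\ \ -t-z_n^{d-1}\le0\}.\tag{15}$$

At the origin, every function in this description has a negative derivative along $(-1,1,\dots,1,2)$, which is read as $(-1,2)$ if $n=2$. This vector is therefore hypertangent [6, Theorem 3.9]. For $d=2$, the set (15) is convex.

Put $e_i=d^{i-1}$ for $i<n$, and $e_n=(d-1)^2e_{n-1}$. Then $e_1\le\dots\le e_n$ and $\sum_ie_i=E$. For $0<\rho<1$, let $B_\rho$ be the set defined by

$$0\le z_1-\rho<\rho,\qquad0\le z_i-z_{i-1}^d<\rho^{e_i}\quad(2\le i\le n-1),\qquad0\le t<\rho^{e_n}.$$

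**Lemma 4.5** *There are constants $C_0$ and $C$ such that the following hold for all small $\rho$, with $\eta=C_0\rho^{1+e_n}$.*

*(a) We have $h\le\eta^2$ on $B_\rho$.*

*(b) If $z_1\ge\rho$ and $h(z)\le\eta^2$, then $|z_i|\le C\rho^{e_i}$ for $i<n$, and $|t|\le C\rho^{e_n}$.*

*Proof.* On $B_\rho$, induction gives $0<z_i\le C\rho^{e_i}$ for $i<n$, and then $0<z_n\le C\rho^{(d-1)e_{n-1}}$. Only $c_1$ is positive, and it is at most a constant times $\rho^{1+e_n}$. This defines $C_0$ and proves (a).

In (b), every $c_j$ is at most $\eta$, and we may assume that $\eta\le1/4$. Induction gives $z_i\ge-2\eta$ for $i<n$. Also $t\ge-\eta$, so $z_n\ge-3\eta$ and $z_n^{d-1}\ge-3\eta$.

From $c_1\le\eta$ we get $t+z_n^{d-1}\le C_0\rho^{e_n}$. Hence $|t|\le C\rho^{e_n}$ and $z_n\le C\rho^{(d-1)e_{n-1}}$. The inequalities $z_{n-1}^{d-1}\le z_n+\eta$ and $z_{i-1}^d\le z_i+\eta$ now give the remaining upper bounds, in decreasing order of the index. ■

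We place the meshes in general position with respect to these thin sets. Let $\Theta$ be a lower triangular matrix with unit diagonal, and let $\varphi\in\mathbb R^n$. The entries of $\varphi$, and those of $\Theta$ below the diagonal, are independent and uniform on $[0,1)$. The sets

$$\Lambda_\ell=\varphi+\delta_\ell\Theta\mathbb Z^n$$

are nested. The next lemma is an elementary version of the second moment estimate for random affine lattices [1].

**Lemma 4.6** *(a) The expected number of points of $\Lambda_\ell$ in a Borel set $A$ is $\delta_\ell^{-n}\operatorname{vol}A$.*

*(b) Let $B=\{z:\ 0\le z_i-g_i(z_1,\dots,z_{i-1})<L_i\text{ for all }i\}$, where the $g_i$ are continuous and $L_1\ge\dots\ge L_n>0$. If $P=\delta_\ell^{-n}\prod_iL_i\ge1$, then $\mathbb P(\Lambda_\ell\cap B=\emptyset)\le2^{n+2}P^{-1/n}$.*

*Proof.* Write $\delta=\delta_\ell$. The cube $[0,\delta)^n$ is a fundamental domain of $\delta\Theta\mathbb Z^n$, and $[0,1)^n$ is the disjoint union of $\delta^{-n}$ translates of it. Integrating over $\varphi$ gives (a).

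For (b), the point of index $j\in\mathbb Z^n$ has coordinates

$$z_i=\delta(j_i+\xi_i),\qquad\xi_i=\sum_{l<i}\Theta_{il}j_l+\varphi_i/\delta.$$

Given $\Theta$, the offset $\xi_i$ is uniform modulo 1. For two distinct prefixes $(j_1,\dots,j_{i-1})$, the difference of the offsets depends only on $\Theta$ and is uniform modulo 1. The offsets of distinct prefixes are therefore pairwise independent modulo 1. They are also independent of the first $i-1$ rows of $(\Theta,\varphi)$.

Let $N_i$ be the number of prefixes $(j_1,\dots,j_i)$ that satisfy the first $i$ conditions defining $B$, with $N_0=1$. Given the first $i-1$ rows, $N_i$ is a sum of $N_{i-1}$ pairwise independent variables. Each has mean $L_i/\delta$ and takes values in two consecutive nonnegative integers, so its variance is at most its mean.

Put $P_i=\prod_{l\le i}(L_l/\delta)$. The ordering of the $L_l$ gives $P_i\ge P^{i/n}\ge P^{1/n}$ for $i\ge1$. If $N_{i-1}\ge2^{1-i}P_{i-1}$, then Chebyshev's inequality shows that $N_i<2^{-i}P_i$ has conditional probability at most $2^{i+1}/P_i$. Summing over $i$ proves (b). ■

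**Theorem 4.7** *Let $n/E<\alpha\le1$ and $K>0$. After an affine change of variables, the constraints (14) have the following property. For every objective $f$ there are a starting point and a SEARCH step, with at most one point per iteration, such that for every poll rule with $\|s\|\le K(\Delta^m_k)^\alpha$, the trial points are bounded, none is feasible, and the centers converge to the point $z=0$.*

*Proof.* Choose $\alpha'\in(n/E,\alpha)$, and then $\beta\in(0,n/E)$ with $\alpha'+\beta(E-1)>n$. Put

$$\rho_\ell=\delta_\ell^\beta,\qquad\kappa_\ell=\delta_\ell^{\alpha'},\qquad\eta_\ell=C_0\rho_\ell^{1+e_n},$$

$$A_\ell=\{z:\ \rho_\ell\le z_1\le\rho_\ell+\kappa_\ell,\ \ h(z)\le\eta_\ell^2\}.$$

*Choice of variables.* The map $z\mapsto(z_1,\dots,z_{n-1},t)$ preserves volume. Lemma 4.5(b) therefore gives $\operatorname{vol}A_\ell\le C\kappa_\ell\rho_\ell^{E-1}$ for large $\ell$. By Lemma 4.6,

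$$\mathbb P(\Lambda_\ell\cap A_\ell\ne\emptyset)\le C\delta_\ell^{\alpha'+\beta(E-1)-n},\qquad\mathbb P(\Lambda_\ell\cap B_{\rho_\ell}=\emptyset)\le C\delta_\ell^{(n-\beta E)/n}.$$

Both bounds are summable. By the Borel–Cantelli lemma we may fix $\Theta$, $\varphi$ and $\ell_0$ so that, for all $\ell\ge\ell_0$, Lemma 4.5 applies to $\rho_\ell$ and

$$\Lambda_\ell\cap A_\ell=\emptyset,\qquad\Lambda_\ell\cap B_{\rho_\ell}\ne\emptyset,\qquad K(4\delta_\ell)^\alpha\le\kappa_\ell.$$

Define the variables $x$ by $z=\varphi+\delta_{\ell_0}\Theta x$. Call *index* of an iteration its level plus $\ell_0$. The lattice $\Delta^m\mathbb Z^n$ at index $\ell$ corresponds to $\Lambda_\ell$. A poll step at that index changes $z_1$ by at most

$$K\delta_{\ell_0}\delta_{\ell-\ell_0}^\alpha\le K\delta_\ell^\alpha.$$

*Points around which every poll fails.* The sets $G_\ell=\Lambda_\ell\cap\{z_1\ge\rho_\ell\}$ increase with $\ell$ and contain no feasible point. By Lemma 4.5, the part of $G_\ell$ where $h\le\eta_\ell^2$ is nonempty and finite, and it shrinks to $0$ as $\ell\to\infty$.

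Let $p_\ell$ minimize $(h,f)$ lexicographically over $G_\ell$, with $p_\ell=p_{\ell-1}$ whenever possible. Then $p_\ell\to0$. Since $p_\ell\notin A_\ell$, its first coordinate exceeds $\rho_\ell+\kappa_\ell$. Every poll point around $p_\ell$ at index $\ell$ or $\ell-1$ therefore lies in $G_\ell$. If all earlier trial points also lie in $G_\ell$, such a poll is unsuccessful.

*The run.* Start at $p_{\ell_0}$, where the first poll is unsuccessful. When an index $\ell>\ell_0$ is reached for the first time and $p_\ell\ne p_{\ell-1}$, let the SEARCH step propose $p_\ell$. At all other iterations it is empty.

Suppose inductively that, when index $\ell$ is first reached, the center is $p_{\ell-1}$ and all trial points lie in $G_{\ell-1}$. If $p_\ell$ is proposed, it is lexicographically better than $p_{\ell-1}$. The iteration is then dominating or improving, and the poll is skipped. Every old point is now dominated or above the barrier, so the new center is $p_\ell$.

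Whether or not a point was proposed, the center is now $p_\ell$ and the index is $\ell$ or $\ell-1$. One or two unsuccessful iterations lead to index $\ell+1$, with all trial points in $G_\ell$. This completes the induction. ■

With $f=z_1$, the limit is again a global maximizer that is not Clarke stationary. The poll rule may evaluate every mesh point of its frame, and it may know the constraints.

The inequality $n/E<1/2$ holds for all $n,d\ge2$ except $(n,d)=(2,2)$ and $(3,2)$. Thus no rule with the usual exponent is reliable for two cubic constraints in the plane, or for four quadratic constraints that define a convex subset of $\mathbb R^4$.

### 4.3 A hierarchy of feasibility results

Suppose that the trial points are bounded and that the infeasible centers converge to $\hat x\in\Omega$, with $T^H_\Omega(\hat x)\ne\emptyset$.

- **i.** Under A3, any poll with a hypertangent refining direction generates a feasible point [6].
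- **ii.** Without A3, for analytic constraints, the two-scale rule with poll size $1/(\ell+1)$ generates one.
- **iii.** For polynomial constraints of degree at most $d$, its poll size can be reduced to $(\Delta^m)^\alpha$, for any $0<\alpha<1/(Q-1)$.
- **iv.** If $\alpha>n/E$, no poll rule has this guarantee for every SEARCH step. In particular, no fixed power works for all polynomials in the plane, or for quadratics in all dimensions.
- **v.** For LTMADS and for redrawn directions, the guarantee fails in the plane even with an empty SEARCH step.

In cases i to iii, the stationarity results of [6, Section 3.1] apply to the resulting feasible refining subsequences, under their own assumptions on $f$ and on the refining directions.

## 5 Discussion

The failure that A3 prevents does not depend on oscillating constraints or on a contrived SEARCH step. It occurs for one polynomial in the plane under ordinary random polling. For analytic constraints, coordinate polling with one long additional direction removes it, and Theorem 4.2 determines the order of the exponent needed for polynomials.

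In both of our examples an active constraint has a vanishing gradient at the limit point. This is unavoidable, since otherwise A3 holds by [6, Theorem 3.10]. All our results are asymptotic, and we have not tried to optimize the constants in Theorem 3.1. That theorem does not cover deterministic direction sequences, or the optional SEARCH step used in the experiments of [6]. Theorem 4.7 covers every poll rule, but its SEARCH step is adversarial.

Two questions remain open. The bounds in Theorem 4.2 differ by a factor of at most order $n6^n$, so the exact exponential rate of $\alpha^*(n,d)$ in $n$ is unknown. We also do not know whether random polls need an exponent as small as $d^{-n}$ when the SEARCH step is empty.

## References

[1] J. S. Athreya. Random affine lattices. *Contemporary Mathematics*, 639:169–174, 2015.

[2] C. Audet. Convergence results for generalized pattern search algorithms are tight. *Optimization and Engineering*, 5(2):101–122, 2004.

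[3] C. Audet, P.-Y. Bouchet, and L. Bourdin. Erratum, counterexample and an additional revealing poll step for a result of "Analysis of direct searches for discontinuous functions". arXiv:2211.09947, 2022.

[4] C. Audet, A. R. Conn, S. Le Digabel, and M. Peyrega. A progressive barrier derivative-free trust-region algorithm for constrained optimization. *Computational Optimization and Applications*, 71(2):307–329, 2018.

[5] C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17(1):188–217, 2006.

[6] C. Audet and J. E. Dennis, Jr. A MADS algorithm with a progressive barrier for derivative-free nonlinear programming. Report, June 26, 2007. A revised version appeared in *SIAM Journal on Optimization*, 20(1):445–472, 2009. Statement numbers refer to the report.

[7] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes. Adaptive direct search algorithms with relaxable and quantifiable constraints. arXiv:2607.05183, 2026.

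[8] C. Audet and W. Hare. *Derivative-Free and Blackbox Optimization*. Springer, 2017.

[9] P.-Y. Bouchet, C. Audet, and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.

[10] D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Annales Polonici Mathematici*, 87:51–61, 2005.

[11] K. J. Dzahini, M. Kokkolaras, and S. Le Digabel. Constrained stochastic blackbox optimization using a progressive barrier and probabilistic estimates. arXiv:2011.04225, 2020.

[12] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

[13] J. Kollár. An effective Łojasiewicz inequality for real polynomials. arXiv:math/9904161, 1999.

[14] G. Li, B. S. Mordukhovich, and T. S. Pham. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. *Mathematical Programming*, 153:333–362, 2015.

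[15] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES lecture notes, 1965.

[16] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, 88:565–574, 2000.
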